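\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\vt}{\vartheta}

\title{A short proof of variance reduction by marginalization\\ in switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Goswami and Le Gland showed that the asymptotic variance of multilevel splitting for a switching diffusion does not increase when the mode is replaced by its Wonham filter. We derive this from one orthogonal projection, which also gives the exact gain. All that the comparison needs from the filter is that it does not anticipate the future. No generator, parabolic system or stochastic calculus is used.
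\end{abstract}

\section{Introduction}
Safety studies often ask for the small probability that a system with several operating modes enters a dangerous region $B$ before a deadline $T$. A common model is the switching diffusion. This is a strong Markov process $(X(t),\theta(t))$ in $\RR^d\times\MM$, $\MM=\{1,\ldots,m\}$, with an arbitrary initial law and with
\begin{gather}
dX(t)=b(X(t))1_{\theta(t)}\,dt+dW(t),\label{model1}\\
P[\theta(t+h)=j\mid X(t)=x,\ \theta(t)=i]=\delta_{ij}+\lambda_{ij}(x)h+o(h).\label{model2}
\end{gather}
Here $W$ is a Wiener process, $b$ is a measurable $d\times m$ matrix function, the $\lambda_{ij}$ are the switching rates, and $1_1,\ldots,1_m$ is the standard basis of $\RR^m$. The paths of $X$ are continuous and those of $\theta$ are right continuous.

Multilevel splitting estimates the hitting probability by cloning the trajectories that reach successive intermediate regions. Its Feynman-Kac description and limit theory are in \cite{CER1,CER2,DEL}, and \cite{KB} applies it to hybrid systems. Goswami and Le Gland \cite{GL} let each particle carry the conditional law of the mode instead of a sampled mode. Their main result \cite[Theorem 5.3]{GL} is $\bar V_n\le V_n$, where $\bar V_n$ and $V_n$ are the asymptotic variances with and without this marginalization. Their proof identifies a generator through a parabolic system, obtains a stochastic differential equation for the filter, solves it along the path of $X$, and compares two decompositions of variance.

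The principle behind the result is that of Rao and Blackwell, and it is well established in sequential Monte Carlo \cite{DGA}. Chopin \cite[Theorem 3]{CHO} compares the asymptotic variances of two algorithms whose kernels satisfy an intertwining relation. Lindsten, Sch\"on and Olsson \cite{LSO} compute the gain for the Rao-Blackwellized particle filter. Bon and Lee \cite[Theorem 4.1]{BL} obtain an ordering, with an exact gain, from a factorization of the kernels.

Our last step is the same principle. The simplification is that we reach it without relating the two kernels at all. Both variances are the same increasing function of the second moments of
\[
P(\text{$B$ is hit by time $T$}\mid\text{state of the particle at level $k$}),\qquad k=0,\ldots,n.
\]
For the original particle, conditioning on the state is the same as conditioning on the entire past. The marginalized state is a function of that past, so it cannot give a larger second moment. In \cite{GL} one projects onto the history of $X$, and must then know that the filter summarizes this history. We project onto the marginalized state itself, and that step disappears.

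Section 2 introduces the filter and Section 3 the two chains. Section 4 rewrites the terms of the variance as second moments, Section 5 proves the theorem, and Section 6 discusses the size of the gain. The inequality rests only on \eqref{pot}, \eqref{markov} and Lemma \ref{moment}. To read $\bar V_n$ as the variance of an algorithm one also needs the marginalized chain to be Markov. Lemma \ref{stop} and Theorem \ref{chain} prove this by elementary conditioning, so that only definitions are taken from \cite{GL}.

\section{Wonham Filter at a Stopping Time}
Let $\FF(t)$ and $\FF^X(t)$ be the natural filtrations of $(X,\theta)$ and of $X$. All $\sigma$-algebras are completed, and identities between random variables hold almost surely. The \emph{Wonham filter} is the probability vector
\[
\pi(t):=E[1_{\theta(t)}\mid\FF^X(t)].
\]
As in \cite{GL}, it is taken with continuous paths. The following fact is a standard one about optional projections.

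\begin{lem}\label{stop}
Let $S$ be a bounded $\FF^X$-stopping time and $\GG:=\sigma(S,X(\cdot\wedge S))$. Then $\pi(S)=E[1_{\theta(S)}\mid\GG]$.
\end{lem}
\begin{proof}
For an integer $r\ge1$ put $t_j=j/r$ and $C_j=\{t_j\le S<t_{j+1}\}$. On $C_j$ the stopped path determines $X$ on $[0,t_j]$. Hence $\sum_jI_{C_j}\pi(t_j)$ is $\GG$-measurable, and so is its limit $\pi(S)$ as $r\to\infty$. If $C\in\GG$, then $C\cap C_j\in\FF^X(t_{j+1})$, so
\[
E\Big[I_C\sum_jI_{C_j}\big(\pi(t_{j+1})-1_{\theta(t_{j+1})}\big)\Big]=0.
\]
Right continuity and bounded convergence give $E[I_C(\pi(S)-1_{\theta(S)})]=0$.
\end{proof}

\section{Multilevel Splitting and the Two Markov Chains}
Fix closed sets $\RR^d=B_0\supset B_1\supset\cdots\supset B_n=B$. For $0\le k\le n$ put
\[
T_k:=\inf\{t\ge0:X(t)\in B_k\},\qquad S_k:=T_k\wedge T,\qquad A_k:=\{T_k\le T\},
\]
and let $S_{-1}:=0$, $A_{-1}:=\Omega$. The events $A_k$ decrease, and the quantity to be estimated is $P(A_n)>0$. Closedness ensures that $T_k$ is a stopping time and that $X(T_k)\in B_k$ on $A_k$; both facts are taken for granted in \cite{GL}.

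Let $\XX_k$ be the piece of the path of $X$ over $[S_{k-1},S_k]$, together with these two times. Extended by constants, it is a random element of the Polish space $[0,T]^2\times C([0,T];\RR^d)$. The original and the marginalized states at level $k$ are
\[
\vt_k:=(\XX_k,\bar\theta_k),\qquad \xi_k:=(\XX_k,\bar\pi_k),\qquad\text{where }\ \bar\theta_k:=\theta(S_k),\quad\bar\pi_k:=\pi(S_k).
\]
Both are $\FF(S_k)$-measurable, because $X$, $\theta$ and $\pi$ are adapted and right continuous. The potential $g_k$ is the indicator that a piece of path ends in $B_k$. Thus
\begin{equation}\label{pot}
g_k(\XX_k)=I_{A_k}.
\end{equation}

For $j\ge k$ we have $S_j=\inf\{t\ge S_k:X(t)\in B_j\}\wedge T$. So $\vt_{k+1},\ldots,\vt_n$ are functions of $S_k$ and of the path of $(X,\theta)$ from $S_k$ onwards. Since $\vt_k$ records $S_k$, $X(S_k)$ and $\theta(S_k)$, the assumed strong Markov property gives
\begin{equation}\label{markov}
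E[Z\mid\FF(S_k)]=E[Z\mid\vt_k]\qquad\text{for every bounded }Z=f(\vt_k,\ldots,\vt_n).
\end{equation}
In particular $(\vt_k)$ is a Markov chain. We write $M_k$ for its transition kernels.

The next statement is a form of the classical Markov property of filters, which goes back to Blackwell \cite{BLA}.

\begin{theo}\label{chain}
The sequence $(\xi_k)$ is a Markov chain.
\end{theo}
\begin{proof}
Let $\GG_k:=\sigma(\XX_0,\ldots,\XX_k)$. Gluing the pieces, or cutting the stopped path at its hitting times, shows that $\GG_k=\sigma(S_k,X(\cdot\wedge S_k))$. By Lemma \ref{stop},
\begin{equation}\label{filter}
\bar\pi_k=E[1_{\bar\theta_k}\mid\GG_k].
\end{equation}
Let $k\ge1$ and let $Z=f(\xi_{k-1},\vt_k)$ be bounded. Condition first on $\FF(S_{k-1})$, using \eqref{markov}, and then on $\GG_{k-1}$, using \eqref{filter}. This gives
\begin{equation}\label{step}
E[Z\mid\GG_{k-1}]=\sum_i\bar\pi^i_{k-1}\int f(\xi_{k-1},y)\,M_k(dy\mid\XX_{k-1},i)=E[Z\mid\xi_{k-1}],
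\end{equation}
the second equality because the sum is a function of $\xi_{k-1}$.

It therefore suffices to show that $\bar\pi_k$ is a function of $(\xi_{k-1},\XX_k)$, for then \eqref{step} applies to every bounded function of $\xi_k$. Put $q:=E[1_{\bar\theta_k}\mid\xi_{k-1},\XX_k]$, and take $Z=\psi(\XX_k)(1_{\bar\theta_k}-q)$ with $\psi$ bounded and measurable. Then $E[Z\mid\xi_{k-1}]=0$, so \eqref{step} gives $E[I_CZ]=0$ for all $C\in\GG_{k-1}$. Since $\GG_{k-1}$ and $\XX_k$ generate $\GG_k$, we get $q=E[1_{\bar\theta_k}\mid\GG_k]=\bar\pi_k$.
\end{proof}

\section{Feynman-Kac Distributions as Conditional Laws}
Let $\zeta$ stand for either $\vt$ or $\xi$. By \eqref{pot}, a product of potentials is the indicator of the event $A_k$ with the largest index. The Feynman-Kac objects of \cite[Sections 4 and 5]{GL} are therefore
\[
\eta_k:=\mathrm{Law}(\zeta_k\mid A_{k-1}),\qquad\mu_k:=\mathrm{Law}(\zeta_k\mid A_k),
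\]
\[
h_k(z):=E\Big[\prod_{p=k}^ng_p(\XX_p)\Bigm|\zeta_k=z\Big]=P(A_n\mid\zeta_k=z).
\]
In the notation of \cite[Remark 4.2]{GL}, $h_k$ is $g_kR_{k+1:n}1$ for $\zeta=\vt$ and $g_k\bar R_{k+1:n}1$ for $\zeta=\xi$.

\begin{lem}\label{moment}
Let $c_k:=P(A_{k-1})/P(A_n)^2$. For $0\le k\le n$,
\[
\frac{\langle\eta_k,h_k^2\rangle}{\langle\eta_k,h_k\rangle^2}=c_k\,E\big[P(A_n\mid\zeta_k)^2\big].
\]
\end{lem}
\begin{proof}
Since $A_n\subset A_k\in\sigma(\zeta_k)$, the variable $P(A_n\mid\zeta_k)$ vanishes outside $A_k$, hence outside $A_{k-1}$. So $\langle\eta_k,h_k^r\rangle=E[P(A_n\mid\zeta_k)^r]/P(A_{k-1})$ for $r=1,2$. For $r=1$ the numerator is $P(A_n)$.
\end{proof}

\section{Particle Approximations and Comparison of Variances}
The splitting algorithm for the chain $\zeta$ starts from $N$ independent copies of $\zeta_0$. At level $k\ge1$, each of $N$ new particles independently chooses a parent, uniformly among the particles of level $k-1$ with $g_{k-1}=1$, and makes one transition of the chain from it. The estimate $P^N$ is the product over $k$ of the fractions of particles with $g_k=1$, and it is zero if some level has no such particle. The central limit theorem for Feynman-Kac particle systems (\cite[Section 9.4]{DEL}, \cite{CER1,CER2}) states that $\sqrt N\,(P^N/P(A_n)-1)$ converges in law to a centred normal variable with variance
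\begin{equation}\label{var}
V(\zeta):=\sum_{k=0}^n\left(\frac{\langle\eta_k,h_k^2\rangle}{\langle\eta_k,h_k\rangle^2}-1\right).
\end{equation}
Like \cite{GL}, we quote this limit theorem only to explain the meaning of \eqref{var}. It has no part in the proof below.

Put $V_n:=V(\vt)$ and $\bar V_n:=V(\xi)$. These are the numbers compared in \cite{GL}. Indeed, with $p_k:=P(A_k\mid A_{k-1})$ we have $\langle\eta_k,h_k^r\rangle=p_k\langle\mu_k,h_k^r\rangle$ for $r=1,2$, which turns \eqref{var} into the form used in \cite[(5.25), (5.26)]{GL}:
\begin{equation}\label{var2}
V(\zeta)=\sum_{k=0}^n\Big(\frac1{p_k}-1\Big)+\sum_{k=0}^n\frac1{p_k}\,\frac{\mathrm{Var}(h_k,\mu_k)}{\langle\mu_k,h_k\rangle^2}.
\end{equation}

\begin{theo}\label{main}
We have $\bar V_n\le V_n$. More precisely, with $H_k:=P(A_n\mid\vt_k)$ and $\bar H_k:=P(A_n\mid\xi_k)$,
\begin{equation}\label{gap}
V_n-\bar V_n=\sum_{k=0}^nc_k\,E\big[(H_k-\bar H_k)^2\big].
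\end{equation}
\end{theo}
\begin{proof}
By \eqref{pot} and \eqref{markov}, $H_k=P(A_n\mid\FF(S_k))$. As $\xi_k$ is $\FF(S_k)$-measurable, $\bar H_k=E[H_k\mid\xi_k]$, and so $E[H_k^2]-E[\bar H_k^2]=E[(H_k-\bar H_k)^2]$. Multiply by $c_k$, sum over $k$, and apply Lemma \ref{moment}.
\end{proof}

\begin{rem}
The proof works with any $\FF(S_k)$-measurable variable in place of $\bar\pi_k$. In particular, it applies whether $\pi$ is introduced as a conditional law or as the solution of the filtering equation driven by $X$ \cite[(2.18)]{GL}, and it does not need to know that the two agree. The special form of \eqref{model1}--\eqref{model2} is not used either, so no smoothness or growth condition on the coefficients is required.
\end{rem}

\begin{rem}
A second selection scheme, in which successful particles are retained, is considered in \cite[Remark 5.4]{GL}. The variances given there are obtained from \eqref{var2} by multiplying the $k$th term of the second sum by $1-p_k^2$. Our comparison is term by term, so their difference is $\sum_k(1-p_k^2)\,c_k\,E[(H_k-\bar H_k)^2]\ge0$. This proves the inequality of that remark as well.
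\end{rem}

\section{Conclusion}
The variance reduction follows from the strong Markov property of the original process. The role of the filter is to make the reduced description Markov, and to determine how much is gained. Write $H_k=u_k(\XX_k,\bar\theta_k)$. By \eqref{filter}, the conditional law of $\bar\theta_k$ given $\xi_k$ is $\bar\pi_k$, so \eqref{gap} becomes
\begin{equation}\label{modes}
V_n-\bar V_n=\sum_{k=0}^nc_k\,E\Big[\sum_{i<j}\bar\pi_k^i\bar\pi_k^j\big(u_k(\XX_k,i)-u_k(\XX_k,j)\big)^2\Big].
\end{equation}
This is the counterpart for splitting of the gain formulas in \cite{LSO,BL}. It shows that $\bar V_n=V_n$ exactly when, almost surely and at every level, all modes charged by the filter give the same probability of reaching $B$ in time. That is the case in \cite[Example 6.1]{GL}, where the filter is a point mass. A rare and dangerous mode has the opposite effect.

\begin{ex}
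Let $m=2$, let $X(0)$ be deterministic, and let $P(\theta(0)=2)=\varepsilon\in(0,1)$. Put $a_i:=P(A_n\mid\theta(0)=i)$ and suppose that $a_1\le\varepsilon a_2$. The term $k=0$ of \eqref{modes} gives, for every choice of the intermediate regions,
\[
V_n-\bar V_n\ \ge\ \frac{\varepsilon(1-\varepsilon)(a_2-a_1)^2}{((1-\varepsilon)a_1+\varepsilon a_2)^2}\ \ge\ \frac{(1-\varepsilon)^3}{4\varepsilon}.
\]
\end{ex}

\end{document}
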